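# Second-Order Bounds for Adversarial Contextual Bandits under Every Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed contextual bandits with independent contexts and arbitrary adversarial losses. We ask how far the regret can fall below $\sqrt T$ when the cumulative squared prediction error $V$ on the played arms is small. We determine the answer for every policy class $\Pi$ and every context distribution, up to factors polynomial in $K$ and $\log(T|\Pi|)$ and, in degenerate cases, an additive $\sqrt V$. The rate is governed by a new combinatorial quantity, the *dissent number*. For finite classes, one algorithm attains it without knowing the distribution or $V$.

For linear classifiers in $\mathbb R^d$ under any log-concave density, the optimal regret is $\tilde\Theta(V^{1/(d+2)}T^{d/(2d+4)}+T^{d/(2d+2)})$ with two arms. With three or more arms it is $\tilde\Theta(\sqrt T)$, even for $V=1$. Under its hardest i.i.d. context distribution, every nontrivial class of finite Natarajan dimension has one of three rates: $\sqrt V$, $(TV)^{1/4}+T^{1/3}$, or $\sqrt T$.

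## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, selects one of $K$ arms, and observes the loss of that arm only. Its performance is compared with the best policy in a class $\Pi$. The worst-case regret after $T$ rounds grows like $\sqrt T$ (Auer et al., 2002), but the learner often has predictions $m_t$ of the losses $\ell_t$ and would like to profit from them. A *second-order bound* replaces $T$ by the cumulative squared prediction error. Olkhovskaya et al. (2023) measure this error on the arms actually played. Their quantity $V_T$ is a natural one: the learner observes it, and can therefore make it small by online regression. For i.i.d. log-concave contexts and adversarial *linear* losses they state a bound of $\tilde O(K\sqrt{dV_T})$.

This raises the question of which problems admit second-order bounds, and at what rate. We answer it for losses with no structure, separately for each policy class and each context distribution.

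For *first-order* bounds, which scale with the loss $L_T^*$ of the best policy, the corresponding question has a uniform answer. The MYGA algorithm achieves $\tilde O(\sqrt{L_T^*})$ for every finite class (Allen-Zhu et al., 2018). Later work has concentrated on computation (Foster and Krishnamurthy, 2021; van Erven et al., 2025; Marinov, 2027).

Second-order bounds are known for multi-armed bandits (Wei and Luo, 2018) and linear bandits (Ito et al., 2020), but contexts create an obstruction. The two closest works are the following.

- Wei et al. (2020) use the larger error $\mathcal E=\sum_t\|\ell_t-m_t\|_\infty^2$. When $\mathcal E$ is known, they show that the hardest policy classes have regret of order $\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}$.
- Jia et al. (2024) consider realizable rewards with total variance $\Lambda$ on the played arms. They prove an upper bound of order $d_{\rm elu}\sqrt\Lambda+d_{\rm elu}$ in terms of the eluder dimension, and construct classes that force $\sqrt{d_{\rm elu}\Lambda}+d_{\rm elu}$.

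The lower bounds in both papers concern specially constructed instances. Moreover, the eluder dimension and the star number (Hanneke and Yang, 2015; Foster et al., 2021) are already infinite for linear classifiers in $\mathbb R^3$, so they cannot give the rate under a particular distribution.

**Main Contributions.** We define an explicit function $\Psi$ of the policy class and the context distributions. With $h=\ln(2KT|\Pi|)$, one algorithm guarantees
$$R_T=\tilde O\big(\sqrt h\,\Psi(V_T)+h\,\Psi(0)+Kh^2\big).$$
Conversely, a learner who knows the distributions and a bound $V\ge1$ on the error still suffers regret $\Psi(V)/96$, unless $\Psi(V)\le\sqrt{V+1}$. The distributions may vary with time and may be point masses, so the characterization also holds for each individual sequence of contexts.

Evaluating $\Psi$ gives the following optimal rates for $1\le V\le T$, up to logarithmic factors. The classes are assumed to have finite Natarajan dimension.

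| Policy class | I.i.d. contexts | Optimal regret |
|---|---|---|
| linear classifiers, $K=2$, $d\ge2$ | any log-concave density | $V^{\frac1{d+2}}T^{\frac d{2d+4}}+T^{\frac d{2d+2}}$ |
| linear classifiers, $K\ge3$, $d\ge2$ | any log-concave density | $\sqrt T$ |
| finite | hardest distribution | $\sqrt V$ |
| infinite, finite star number | hardest distribution | $(TV)^{1/4}+T^{1/3}$ |
| infinite star number | hardest distribution | $\sqrt T$ |

The first two rows are the setting of Olkhovskaya et al. (2023) with linearity of the losses removed.

**Techniques.** The algorithm is an optimistic version of Exp4 (Auer et al., 2002; Rakhlin and Sridharan, 2013) with a separate temperature for each policy, as in Bubeck et al. (2017) and Chen et al. (2021). The difficulty lies in arms played so rarely that their loss estimates are too noisy for the policies recommending them. We either pay to explore such an arm, or give up estimating it for those policies. A second set of multiplicative weights, in the style of online packing (Awerbuch et al., 1993), makes this choice.

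The central step shows that if the algorithm pays often, then its own weights can be rounded into a hard instance on the same contexts. The rounding uses random subsampling, as in algorithms for unique coverage (Demaine et al., 2008). Our lower bound adapts the hidden-arm constructions of Wei et al. (2020) and Jia et al. (2024) to this instance.

**Outline.** Section 2 gives the setting and defines $\Psi$. Section 3 presents the algorithm and the results. Section 4 proves the central step and assembles the upper bound, and Section 5 discusses limitations. The remaining proofs are in the appendix.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. For $w:\Pi\to\mathbb R$ and $E\subseteq\Pi$, let $w(E)=\sum_{\pi\in E}w(\pi)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(KT)$.

### 2.1 Setting

Fix a class $\Pi$ of measurable policies $\pi:\mathcal X\to[K]$ and distributions $\mathcal D_1,\dots,\mathcal D_T$ on $\mathcal X$. In each round $t\in[T]$:

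1. The environment chooses a loss function $\ell_t$ and a prediction $m_t$, both defined on $\mathcal X\times[K]$. The choice may be random and may depend on earlier rounds.
2. A context $X_t\sim\mathcal D_t$ is drawn independently of everything so far. The learner sees $X_t$ and $m_t(X_t,\cdot)$.
3. The learner picks $A_t\in[K]$ and observes its loss $\ell_t(X_t,A_t)$.

Identical distributions and linear losses give the model of Neu and Olkhovskaya (2020). Predictions that the learner computes from past data are also covered. We define
$$R_T=\sup_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(\ell_t(X_t,A_t)-\ell_t(X_t,\pi(X_t))\big),$$
$$\widehat V_T=\sum_{t=1}^T\big(\ell_t(X_t,A_t)-m_t(X_t,A_t)\big)^2,\qquad V_T=\mathbb E\widehat V_T .$$
The *minimax second-order regret* is $\mathcal R_T(V)=\inf\sup R_T$. The infimum is over learners who know $V$ and the distributions. The supremum is over environments that guarantee $\widehat V_T\le V$.

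**Assumptions.** We take $K,T\ge2$, and both $\ell_t$ and $m_t$ have values in $[-1,1]$. Nothing else is assumed about the losses.

### 2.2 The Dissent Number

**Definition 2.1.** A *committee* is a finite set $C\subseteq\Pi$ together with retirement times $\tau:C\to[T]$. A member $\pi$ *serves* in the rounds $t\le\tau(\pi)$. It is *alone* at $(t,x)$ if it serves in round $t$ and no other serving member picks the arm $\pi(x)$ at $x$. Its *score* is
$$\sum_{t=1}^T\mathbb P\big[\pi\text{ is alone at }(t,X_t)\big].$$
For $v>0$, the *dissent number* $\mathfrak N(v)$ is the largest size of a committee in which every score is at least $v$.

Deleting members cannot lower the scores of the others. Hence in any committee, at most $\mathfrak N(v)$ members have score $v$ or more.

Call $(N,v)$ *admissible for $V\ge0$* if $N$ is a positive integer, $N\le\mathfrak N(v)$, and $N\le v\le N+V$. Set
$$\Psi(V)=\sup\big\{\sqrt{Nv}:\ (N,v)\text{ is admissible for }V\big\}.$$
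We write $\widehat{\mathfrak N}$ and $\widehat\Psi$ for the same quantities when each $\mathcal D_t$ is replaced by the point mass at the realized context $X_t$.

The environment can hide a gain in the rounds where a member is alone, so a committee behaves like an $N$-armed bandit with horizon $v$. Retirement matters because the losses change over time. Among threshold policies on $[0,1]$, only the two extreme serving members can be alone. But under uniform contexts, $N$ equally spaced thresholds that retire one after another each collect a score of order $T/N^2$.

**Lemma 2.2.** For $V,V'\ge0$ and $\kappa\ge1$:

(a) $\sqrt{\min\{V+1,T\}}\le\Psi(V)\le\sqrt{KT}$.

(b) $\Psi(\kappa V)^2\le\kappa\Psi(V)^2$ and $\Psi(V+V')^2\le\Psi(V)^2+\Psi(0)V'$.

(c) If $v\ge2\Psi(0)$, then $\mathfrak N(v)\le\Psi(0)$ and $v\,\mathfrak N(v)\le\Psi(v)^2$.

The proof is in Appendix A.

## 3 Optimal Second-Order Bounds

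### 3.1 Algorithm Description

Let $\Pi$ be finite, and set $h=\ln(2KT|\Pi|)$ and $J=\lceil\log_2(KT)\rceil$. Both are at least $2$. The algorithm runs in epochs. The parameter $B$ is a guess for the regret divided by $h$, and $U$ is a guess for $\widehat V_T$. Within a round we abbreviate $m(a)=m_t(X_t,a)$ and $r(a)=\ell_t(X_t,a)-m(a)$.

---

**Algorithm 1: DissentEW**

Start with $B=8K$ and $U=1$. At the beginning of each epoch set
$$\lambda=8+\frac U{hB},\qquad\epsilon=\frac1{h\lambda B},$$
and set $L(\pi)=0$, $\beta(\pi)=B$ and $w_k(\pi)=1/|\Pi|$ for all $\pi\in\Pi$ and $k\in[J]$.

**In round $t$:**

1. Find $\mu\in\mathbb R$ such that
$$P(\pi)=\exp\Big(\frac{\mu-L(\pi)-m(\pi(X_t))}{\beta(\pi)}\Big)$$
sums to one. Let $p(a)=P(\{\pi:\pi(X_t)=a\})$.
2. The *level* $k(a)$ of arm $a$ is the least $k\in[J]$ with $2^{-k}\le p(a)$, or $J$ if there is none. Its *exposed set* is
$$E_a=\{\pi:\ \pi(X_t)=a,\ \beta(\pi)<\lambda2^{k(a)}\}.$$
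Call the pair $(t,a)$ *heavy* if $w_{k(a)}(E_a)>1$, and *light* otherwise.
3. Let $\gamma(a)=\frac1{4KT}+\frac2B\mathbf 1\{(t,a)\text{ heavy}\}$. Draw $A_t$ from
$$q(a)=\Big(1-\sum_{a'}\gamma(a')\Big)p(a)+\gamma(a).$$
4. For each policy $\pi$, with $a=\pi(X_t)$:
   - If $\pi\in E_a$ and $(t,a)$ is light, *charge* $\pi$: set $z(\pi)=3$ and multiply $w_{k(a)}(\pi)$ by $1+1/B$.
   - Otherwise set $z(\pi)=\mathbf 1\{A_t=a\}\,r(a)/q(a)$.
   - If $\pi\in E_a$ and $(t,a)$ is heavy, multiply $\beta(\pi)$ by $1+\epsilon$.
   - Add $m(a)+z(\pi)$ to $L(\pi)$.
5. If the epoch has more than $hB^2$ heavy pairs, double $B$. If the sum of $r(A_t)^2$ over the epoch exceeds $U$, double $U$. In either case start a new epoch.

---

A policy is exposed when its temperature $\beta(\pi)$ is too low for the importance weight of its arm. On a heavy pair the algorithm explores the arm and raises the temperatures of the exposed policies. On a light pair it gives them a pessimistic loss. The weights $w_k$ prevent any policy from being charged too often.

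### 3.2 Results

**Theorem 3.1 (Upper Bound).** For every finite $\Pi$, all distributions $\mathcal D_1,\dots,\mathcal D_T$ and every environment, DissentEW satisfies
$$R_T=\tilde O\big(\sqrt h\,\Psi(V_T)+h\,\Psi(0)+Kh^2\big).\tag{1}$$
Even if the contexts are chosen adaptively, it satisfies $R_T=\tilde O(\sqrt{KTh}+Kh)$ and
$$R_T=\tilde O\Big(\mathbb E\big[\sqrt h\,\widehat\Psi(\widehat V_T)+h\,\widehat\Psi(0)\big]+Kh\Big).\tag{2}$$

**Theorem 3.2 (Lower Bound).** Let $\Pi$ and the distributions be arbitrary, and let $V\ge1$. If $(N,v)$ is admissible for $V$ and $N\ge2$, then $\mathcal R_T(V)\ge\sqrt{Nv}/96$. In particular,
$$\mathcal R_T(V)\ge\Psi(V)/96\qquad\text{whenever }\Psi(V)>\sqrt{V+1}.$$

The excluded case matters only when all policies nearly coincide. Suppose two policies disagree in $\rho T\ge2$ rounds in expectation. Then $(2,\min\{\rho T,V+2\})$ is admissible, and $\mathcal R_T(V)\ge\sqrt\rho\,\Psi(V)/96$ for all $V\ge1$.

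For an infinite class of finite Natarajan dimension, we run the algorithm on a finite net with $h=O(\log T)$ (Lemma A.1). In the next two theorems the contexts are i.i.d. from $\mathcal D$, $T$ is sufficiently large, and $1\le V\le T$.

**Theorem 3.3 (Linear Classifiers).** Let $d\ge2$, and let $\mathcal D$ have any log-concave density on $\mathbb R^d$. Let $\Pi$ consist of the policies $x\mapsto\arg\min_a\langle x,\theta_a\rangle$, with ties going to the smallest index. Then, with constants depending on $K$ and $\mathcal D$,
$$\mathcal R_T(V)=\begin{cases}\tilde\Theta\big(V^{\frac1{d+2}}T^{\frac d{2d+4}}+T^{\frac d{2d+2}}\big)&\text{if }K=2,\\[2pt]\tilde\Theta(\sqrt T)&\text{if }K\ge3.\end{cases}$$

Define the *star number* $\mathfrak s$ as the supremum of $|C|$ over finite $C\subseteq\Pi$ in which every member, at some context, picks an arm that no other member picks. This is a multiclass form of the notion of Hanneke and Yang (2015).

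**Theorem 3.4 (Trichotomy).** Let $\Pi$ have at least two policies and finite Natarajan dimension. Then, with constants depending on $K$ and $\Pi$,
$$\sup_{\mathcal D}\mathcal R_T(V)=\begin{cases}\tilde\Theta(\sqrt V)&\text{if }|\Pi|<\infty,\\ \tilde\Theta\big((TV)^{1/4}+T^{1/3}\big)&\text{if }|\Pi|=\infty\text{ and }\mathfrak s<\infty,\\ \tilde\Theta(\sqrt T)&\text{if }\mathfrak s=\infty.\end{cases}$$

### 3.3 Computational Efficiency

Each round requires one pass over $\Pi$ and the solution of one monotone scalar equation for $\mu$. As with Exp4 and MYGA, the cost scales linearly with $|\Pi|$. The results above are therefore statistical, and they do not give a polynomial-time method for linear classifiers.

## 4 Analysis

We first record three counting facts. They hold within any epoch and at any level $k$.

- **(F1)** Always $w_k(\pi)\le2$, since this weight is increased only when it is at most $1$.
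- **(F2)** A policy is exposed in at most $2hB$ light pairs of level $k$. Indeed, $n$ charges give $(1+1/B)^n\le2|\Pi|$.
- **(F3)** A policy is exposed in at most $M:=3J/\epsilon=3J(8hB+U)$ heavy pairs of level $k$.

For (F3), note that $U\le\max\{1,2\widehat V_T\}\le8T$ and $B\ge16$, so $\lambda/B\le2^J$. Exposure in an $n$-th heavy pair requires $B(1+\epsilon)^{n-1}<\lambda2^k$. Hence $n\le1+4J\ln2/\epsilon\le M$.

A potential argument, given in Appendix B, shows that the regret is controlled by the value $B_{\rm last}$ of $B$ in the last epoch.

**Lemma 4.1.** $R_T\le1+84J^2h\,\mathbb E[B_{\rm last}]$.

The central step is that $B$ can double only if the realized contexts support a hard instance.

**Lemma 4.2.** If an epoch with parameters $(B,U)$ has more than $hB^2$ heavy pairs, then
$$B\le150J^4\,\widehat\Psi(0)+5J^2\,\widehat\Psi(U)/\sqrt h .$$

*Proof.* Fix the realized run, drop the hats, and write $\Psi_0=\Psi(0)$. We may assume $B\ge16\Psi_0$. Some level $k$ has more than $hB^2/J$ heavy pairs. From now on $i=(t,a)$ ranges over the pairs of this epoch and level, and $E_i$ is the exposed set of $i$.

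Let $\tau(\pi)$ be the last round of the epoch that begins with $\beta(\pi)<\lambda2^k$. It exists because all temperatures start equal and some $E_i$ is nonempty. Temperatures never decrease, so
$$E_{(t,a)}=\{\pi:\ \pi(X_t)=a,\ t\le\tau(\pi)\}.$$
With these retirement times, every $C\subseteq\Pi$ becomes a committee. If $C\cap E_{(t,a)}=\{\pi\}$, then $\pi$ is alone in round $t$. Consequently:

> $(\star)$ For every $C\subseteq\Pi$, at most $\mathfrak N(v)$ members $\pi$ satisfy $C\cap E_i=\{\pi\}$ for $v$ or more pairs $i$.

Let $w^i$ denote $w_k$ at the start of the round of $i$. Let $w$ denote $w_k$ at the end of the epoch, and put $W=w(\Pi)$. The update rule gives
$$\sum_{i\text{ light}:\ \pi\in E_i}w^i(\pi)=B\big(w(\pi)-1/|\Pi|\big),\qquad\sum_{i\text{ light}}w^i(E_i)=B(W-1).\tag{3}$$
Each term of the last sum is at most $1$, so $W\le1+KT/B\le2^J$.

*Step 1: the light pairs show that $W\le64h\Psi_0$.* We may assume $W\ge2$. Put each $\pi$ into $C$ independently with probability $w(\pi)/(8h)$, and let $\sigma_i=\mathbb E|C\cap E_i|$. By (F2), $\sum_{i\text{ light}}\sigma_i\le BW/4$. Give each member the credit
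$$Y_\pi=\sum_{i\text{ light}}\frac{w^i(\pi)}{w(\pi)}\,\mathbf 1\{C\cap E_i=\{\pi\}\}.$$
For $\pi\in E_i$, independence and a union bound give
$$\mathbb P[C\cap E_i=\{\pi\}]\ge\mathbb P[\pi\in C]\,(1-\sigma_i).\tag{4}$$
Using (3) and $w^i(E_i)\le1$,
$$\mathbb E\sum_{\pi\in C}Y_\pi\ge\frac1{8h}\sum_{i\text{ light}}w^i(E_i)(1-\sigma_i)\ge\frac{B(W-1)-BW/4}{8h}\ge\frac{BW}{32h}.$$
On the other hand, $Y_\pi\le B$ by (3). Since $w^i\le w$, statement $(\star)$ shows that at most $\mathfrak N(B/8)$ members have $Y_\pi\ge B/8$. By Lemma 2.2(c), $\mathfrak N(B/8)\le\Psi_0$. Hence
$$\mathbb E\sum_{\pi\in C}Y_\pi\le\frac B8\,\mathbb E|C|+B\Psi_0=\frac{BW}{64h}+B\Psi_0 .$$
Comparing the two bounds gives $W\le64h\Psi_0$.

*Step 2: the heavy pairs yield a committee with large scores.* Every heavy pair has $1<w(E_i)\le2^J$. So for some $j\in[J]$, more than $hB^2/J^2$ heavy pairs have $2^{j-1}<w(E_i)\le2^j$.

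Draw a new set $C$, including each $\pi$ independently with probability $w(\pi)/2^{j+1}$. This is at most $1$ by (F1), and $\mathbb E|C|\le W/4\le16h\Psi_0$. The selected pairs now have $\sigma_i\in(1/4,1/2]$. By (4), each of them has $|C\cap E_i|=1$ with probability at least $\sigma_i(1-\sigma_i)>1/6$.

Let $c(\pi)$ count the heavy pairs with $C\cap E_i=\{\pi\}$. We have shown that
$$\mathbb E\sum_{\pi\in C}c(\pi)\ge\frac{hB^2}{6J^2}.$$
By (F3), $c(\pi)\le\min\{M,T\}$. Summing over integers $v$, and using $(\star)$ and Lemma 2.2(c),
$$\sum_{\pi\in C}c(\pi)=\sum_{v\ge1}\big|\{\pi\in C:c(\pi)\ge v\}\big|\le2\Psi_0|C|+\sum_{2\Psi_0<v\le\min\{M,T\}}\frac{\Psi(v)^2}v\le2\Psi_0|C|+J\,\Psi(M)^2 .$$
Lemma 2.2(b) gives $\Psi(M)^2\le3J(\Psi(U)^2+8hB\Psi_0)$. Also $2\Psi_0\,\mathbb E|C|\le32h\Psi_0^2\le J^2hB\Psi_0$. Combining these bounds,
$$B^2\le150J^4B\Psi_0+18J^4\Psi(U)^2/h .$$
Solving for $B$ proves the lemma. ∎

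The last ingredient, also proved in Appendix B, passes from the realized contexts to their distributions.

**Lemma 4.3.** For independent contexts, with probability at least $1-1/(KT)$, we have $\widehat\Psi(V)\le8\Psi(V)+8Kh$ for all $V\ge0$.

**Proof of Theorem 3.1.** Either $B_{\rm last}=8K$, or Lemma 4.2 applies to an epoch with $B=B_{\rm last}/2$. Since $U\le2\widehat V_T+1$, Lemma 2.2(b) gives $\widehat\Psi(U)^2\le3\widehat\Psi(\widehat V_T)^2$. Lemma 4.1 now yields (2).

There are at most $KT$ pairs in total, so also $B_{\rm last}\le8K+2\sqrt{KT/h}$. This gives the worst-case bound. Neither argument uses independence of the contexts.

For (1), apply Lemma 4.3 to (2), using $\widehat\Psi\le\sqrt{KT}$ on the failure event. It remains to bound $\mathbb E\Psi(\widehat V_T)$. If $V_T>0$, Lemma 2.2(b) gives $\Psi(\widehat V_T)^2\le(1+\widehat V_T/V_T)\Psi(V_T)^2$. Hence $\mathbb E\Psi(\widehat V_T)\le\sqrt2\,\Psi(V_T)$, and this is immediate if $V_T=0$. ∎

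## 5 Discussion

First- and second-order bounds behave very differently once the losses are unstructured. For losses in $[0,1]$, MYGA on the net of Lemma A.1 has regret $\tilde O(\sqrt{L_T^*}+1)$ in every row of our table. The second-order rate instead depends on the geometry of the class under the context distribution. In particular, log-concavity and linear policies do not suffice for a $\sqrt{V_T}$ bound.

We quote the bound of Olkhovskaya et al. (2023) only for comparison, and no proof here uses it. Lemma 4.2 of their May 2023 version appears to need repair. It asserts that the product $Q\otimes X$ of the sampled arm distribution and the context is log-concave. For $K,d\ge2$, its support is a nonconvex set of matrices of rank at most one.

Several questions remain open. Our bounds differ by factors polynomial in $K$ and $h$, and we have not optimized the powers of $\log T$. The lower bound uses an adaptive environment to enforce $\widehat V_T\le V$. For infinite classes, the net is built from the context distribution. Finally, we do not know whether the rate $\Psi$ can be attained with access to $\Pi$ only through an optimization oracle.

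## A Auxiliary Lemmas

**Proof of Lemma 2.2.** A sole member who serves throughout has score $T$. At most $K$ members are alone in any round, so $v\,\mathfrak N(v)\le KT$. This proves (a).

The number $\Psi(0)$ is the largest integer $N$ with $\mathfrak N(N)\ge N$. Since $\mathfrak N$ is nonincreasing, every admissible pair has $N\le\Psi(0)$.

For (b), take a pair admissible for $\kappa V$ or for $V+V'$, and replace $v$ by $v'=\min\{v,N+V\}$. The new pair is admissible for $V$. In the first case $v\le\kappa v'$, and in the second $v\le v'+V'$.

For (c), $v\ge\Psi(0)+1$ implies $\mathfrak N(v)\le\mathfrak N(\Psi(0)+1)\le\Psi(0)$. If $\mathfrak N(v)\ge1$, the pair $(\mathfrak N(v),v)$ is then admissible for $V=v$. ∎

**Lemma A.1.** If $\Pi$ has Natarajan dimension $D\ge1$, there is $\Pi'\subseteq\Pi$ with $\ln|\Pi'|=O(D\ln(KTD))$ such that the regret against $\Pi$ exceeds the regret against $\Pi'$ by at most $2$. The function $\Psi$ of $\Pi'$ is at most that of $\Pi$.

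*Proof.* Use the distance $\sum_t\mathbb P[\pi(X_t)\ne\pi'(X_t)]$, and consider $S\ge2$ policies with pairwise distances above $1$. A sample of size $n=\lceil2T\ln S\rceil$ from $\frac1T\sum_t\mathcal D_t$ fails to separate some pair with probability at most $\binom S2e^{-n/T}<1$.

Natarajan's lemma states that $\Pi$ induces at most $(nK^2)^D$ labelings of $n$ points (Shalev-Shwartz and Ben-David, 2014, Chapter 29). Thus $S\le(nK^2)^D$, which gives $\ln S=O(D\ln(KTD))$.

Let $\Pi'$ be a largest separated set. Every policy is within distance $1$ of a member of $\Pi'$, and their expected losses differ by at most $2$. Finally, committees in $\Pi'$ are committees in $\Pi$. ∎

## B Lemmas for Theorem 3.1

**Proof of Lemma 4.1.** Define
$$\Phi(L,\beta)=\max_{\nu\in\mathbb R}\Big\{\nu-\sum_\pi\beta(\pi)\,e^{(\nu-L(\pi))/\beta(\pi)}\Big\}.$$
Since $e^x\ge x$, we have $\Phi(L,\beta)\le L(\pi)$ for every $\pi$. At the start of an epoch, $\Phi=-B(1+\ln|\Pi|)\ge-hB$.

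Fix a round, and let $H_t$ be its number of heavy pairs. Primes denote values after Step 4. We suppress the argument $\pi$ and write $m$ for $m(\pi(X_t))$.

*The estimates are bounded.* Since $\sum_a\gamma(a)\le1/2$,
$$q(a)\ge p(a)/2,\qquad q(a)\ge2^{-k(a)}/4,\qquad p(a)\le2^{1-k(a)}.\tag{5}$$
An unexposed policy with arm $a$ therefore has $q(a)\beta\ge\lambda/4\ge2$. An exposed policy of a heavy pair has $q(a)\beta\ge\gamma(a)B\ge2$. As $|r(a)|\le2$ and $B\ge16$, it follows that $|z|\le\beta$ for every policy.

*The change in potential.* For every $\nu$,
$$\beta e^{(\nu-L)/\beta}=\beta Pe^{(\nu-\mu+m)/\beta}\ge\beta P+P(\nu-\mu+m).$$
Summing over policies gives
$$\Phi(L,\beta)\le\mu-\sum_\pi\beta P-\sum_\pi Pm.\tag{6}$$
Put $y=Pe^{-z/\beta}$, so that $y\le3P$. Choosing $\nu=\mu$ after the update gives
$$\Phi(L',\beta')\ge\mu-\sum_\pi\beta'y^{\beta/\beta'}.\tag{7}$$
If $\beta'=\beta$, the summand is $\beta y$. If $\beta'=(1+\epsilon)\beta$, then weighted AM–GM and $e^{h\epsilon}\le1+2h\epsilon$ give
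$$\beta'y^{\beta/\beta'}=(1+\epsilon)\beta\,(ye^{h\epsilon})^{\frac1{1+\epsilon}}(e^{-h})^{\frac\epsilon{1+\epsilon}}\le\beta ye^{h\epsilon}+\beta\epsilon e^{-h}\le\beta y+\beta\epsilon(6hP+e^{-h}).$$
Sum the last term over the exposed set of one heavy pair. By (5), $\beta<\lambda2^{k(a)}$ and $|\Pi|2^Je^{-h}\le1$, the sum is at most $\epsilon\lambda(12h+1)\le13/B$.

Now combine (6) and (7), using $e^{-x}\le1-x+x^2$ for $|x|\le1$:
$$\Phi(L',\beta')-\Phi(L,\beta)\ge\sum_\pi P\Big(m+z-\frac{z^2}\beta\Big)-\frac{13H_t}B.\tag{8}$$

*Taking expectations.* Let $\mathbb E_t$ average over $A_t$ only. A charged policy with arm $a$ has $z-z^2/\beta\ge2\ge r(a)$. Every other policy has $\mathbb E_tz=r(a)$ and $\mathbb E_tz^2=r(a)^2/q(a)$.

By (5), the unexposed policies of arm $a$ contribute at most $8q(a)r(a)^2/\lambda$ to $\mathbb E_t\sum Pz^2/\beta$. The exposed policies of a heavy pair contribute at most $8/B$. Playing $q$ instead of $p$ costs at most $2\sum_a\gamma(a)=1/(2T)+4H_t/B$.

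Fix a comparator $\pi^*$. The expected increment of $L(\pi^*)$ equals its true loss, except that a charge may add up to $5$. With
$$G_t=\Phi(L',\beta')-\Phi(L,\beta)-\big(L'(\pi^*)-L(\pi^*)\big),$$
inequality (8) therefore implies
$$\mathbb E_t\big[\ell_t(X_t,A_t)\big]-\ell_t(X_t,\pi^*(X_t))\le\frac1{2T}+\mathbb E_t\Big[G_t+\frac{8r(A_t)^2}\lambda+\frac{25H_t}B+5\cdot\mathbf 1\{\pi^*\text{ charged}\}\Big].$$

*Summing over an epoch.* On every sample path:

- The terms $G_t$ telescope to at most $hB$.
- The squared errors sum to at most $U+4$, and contribute at most $8hB+4$.
- There are at most $hB^2+K$ heavy pairs, which contribute at most $25hB+4$.
- By (F2), the charges contribute at most $10JhB$.

The total is at most $28JhB$.

Since $U\le8T$, at most $J+2$ epochs double $U$. The remaining epochs have distinct values of $B$, which sum to at most $2B_{\rm last}$. So the sum of $B$ over all epochs is at most $(J+4)B_{\rm last}\le3JB_{\rm last}$. Taking expectations completes the proof. ∎

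**Proof of Lemma 4.3.** Fix a committee of size $N$. Let $C'$ consist of its $\lceil N/2\rceil$ members with the smallest scores, and let $s$ be the largest score in $C'$. At least $\lceil N/2\rceil$ members of the committee have score $s$ or more.

The total realized score $Z$ of the members of $C'$ is a sum of $T$ independent variables in $[0,K]$, and $\mathbb EZ\le|C'|s$. Hence $\mathbb Ee^{Z/K}\le e^{2\mathbb EZ/K}$, and
$$\mathbb P\big[Z>2|C'|s+2KhN\big]\le e^{-2hN}.$$
There are at most $(T|\Pi|)^N\le e^{hN}$ committees of size $N$. So, except with probability $2e^{-h}\le1/(KT)$, every committee satisfies $Z\le|C'|(2s+4Kh)$.

On that event, let $(N,v)$ be admissible for $V$ on the realized contexts. If $v<8Kh$, then $\sqrt{Nv}\le8Kh$. Otherwise, a committee witnessing $N\le\widehat{\mathfrak N}(v)$ has $v\le2s+4Kh$. So $s\ge v/4$, and $\mathfrak N(v/4)\ge\lceil N/2\rceil$. Put
$$N'=\min\{\lceil N/2\rceil,\lfloor v/4\rfloor\}\ge N/8,\qquad v'=\min\{v/4,N'+V\}\ge v/8 .$$
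The pair $(N',v')$ is admissible for $V$, so $\sqrt{Nv}\le8\Psi(V)$. ∎

## C Proof of Theorem 3.2

Take a committee $\pi_0,\dots,\pi_{N-1}$ with scores at least $v$ and retirement times $\tau_j$, numbered so that $\tau_0$ is largest. For $j\ge1$, call $\pi_j(x)$ a *$j$-arm* at $(t,x)$ if $\pi_j$ is alone there. An arm is *special* if it is a $j$-arm for some $j\ge1$. In all environments below, the other arms have loss and prediction zero.

By the definition of being alone, $\pi_0$ never picks a special arm. Likewise, up to round $\tau_j$, the only special arms that $\pi_j$ picks are $j$-arms.

Let $Z_j$ count the rounds in which a $j$-arm exists. It is a sum of independent indicators with mean at least $v\ge2$, so Cantelli's inequality gives
$$\mathbb P[Z_j\ge v/2]\ge1/3.\tag{9}$$
We write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation in environment $j$.

**Case 1: $v\le2N$.** In environment $0$, special arms have loss and prediction $1/2$. Environment $j$ differs in two ways:

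- The $j$-arms have loss $-1/2$.
- All losses and predictions become zero after round $\tau_j$, or after the first play of a $j$-arm if that comes earlier.

Thus $\widehat V_T\le1$ always. Let $n_j$ count the plays of $j$-arms. If $\mathbb E_0n_j\ge1/6$ for all $j\ge1$, the regret against $\pi_0$ in environment $0$ is at least $(N-1)/12\ge N/24$.

Otherwise, (9) gives $\mathbb P_0[n_j=0,\ Z_j\ge v/2]\ge1/6$ for some $j$. This event has the same probability in environment $j$, because the observations through round $\tau_j$ agree until a $j$-arm is played. In environment $j$, the policy $\pi_j$ picks a best arm in every round. On the event, the learner loses at least $1/2$ more than $\pi_j$ in each of $Z_j$ rounds. Its regret is therefore at least $v/24\ge N/24$.

In both subcases, $N/24\ge\sqrt{Nv}/96$.

**Case 2: $v>2N$.** Admissibility now gives $v<2V$. Put $b=\lfloor v/2\rfloor$, so that $v/3\le b\le V$, and put $\Delta=\frac12\sqrt{N/v}$. All predictions are zero.

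In environment $0$, special arms have losses in $\{-1,1\}$ with mean $\Delta$, drawn afresh each round. In environment $j$, the $j$-arms have mean $-\Delta$ instead, and all losses are zero after round $\tau_j$. In every environment, all losses become zero once $b$ special arms have been played. Thus $\widehat V_T\le V$.

Let $n_j$ count the plays of $j$-arms before this cutoff, and let $n=\sum_jn_j$. If $\mathbb E_0n\ge v/48$, the regret in environment $0$ is at least $\Delta v/48=\sqrt{Nv}/96$.

Otherwise $\mathbb P_0[n\ge v/4]\le1/12$, and some $j$ has $\mathbb E_0n_j\le v/(24N)$. Let $F$ be the event that $Z_j\ge v/2$ and that fewer than $v/4$ special arms are played up to round $\tau_j$. By (9), $\mathbb P_0[F]\ge1/4$.

By the chain rule, the Kullback–Leibler divergence between the laws of the first $\tau_j$ rounds in environments $0$ and $j$ is
$$\mathbb E_0[n_j]\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le4\Delta^2\,\mathbb E_0n_j\le\frac1{24}.$$
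Pinsker's inequality gives $\mathbb P_j[F]\ge1/4-1/\sqrt{48}\ge1/10$.

In environment $j$, the policy $\pi_j$ always picks an arm of least mean loss. On $F$ the cutoff is not reached by round $\tau_j$, and the learner misses a $j$-arm at least $v/4$ times. Each miss costs at least $\Delta$ in mean. Its regret is therefore at least $\Delta v/40\ge\sqrt{Nv}/96$.

The final statement of the theorem follows because admissible pairs with $N=1$ have $\sqrt{Nv}\le\sqrt{V+1}$. ∎

## D Proofs of Theorems 3.3 and 3.4

In this appendix the contexts are i.i.d. For classes of finite Natarajan dimension, which include linear classifiers, Theorem 3.1 and Lemma A.1 give $\mathcal R_T(V)=\tilde O(\Psi(V))$. For $\alpha\in[0,1]$ define
$$\varrho_\alpha=T^{\frac1{3-\alpha}}+T^{\frac1{4-2\alpha}}V^{\frac{1-\alpha}{4-2\alpha}} .$$
The rates claimed for infinite classes correspond to $\alpha=0$, $\alpha=1-2/d$ and $\alpha=1$.

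**Lemma D.1.** Let $\alpha<1$. Suppose that in every finite set of policies, all serving, at most $A\xi^{-\alpha}$ members are alone with probability at least $\xi$, for every $\xi>0$. Then $\Psi(V)=O(\varrho_\alpha)$, with a constant depending on $A$, $K$ and $\alpha$.

*Proof.* Take a committee of size $N$ with scores at least $v$, ordered by retirement time. Let $q_j$ be the probability that no later member picks the same arm as member $j$. Then $\sum_jq_j\le K$, so at least $N/2$ members have $q_j\le2K/N$.

In any round, member $j$ is alone with probability at most $q_j$. By the hypothesis, these $N/2$ or more members together gain a score of at most $\int_0^{2K/N}A\xi^{-\alpha}\,d\xi$ per round. Their total score is at least $Nv/2$, so
$$N^{2-\alpha}v\le S:=\frac{4KAT}{1-\alpha}.$$
Now let $(N,v)$ be admissible. If $v\le2N$, then $N^{3-\alpha}\le S$ gives $\sqrt{Nv}\le\sqrt2\,S^{1/(3-\alpha)}$. Otherwise $v\le2V$, and $Nv\le S^{1/(2-\alpha)}(2V)^{(1-\alpha)/(2-\alpha)}$. ∎

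**Lemma D.2.** Let $\alpha\in[0,1]$ and $c\in(0,1]$. Suppose that for each integer $2\le N\le\sqrt T$, some distribution in a given family has $\mathfrak N(cTN^{\alpha-2})\ge N$. Then, for large $T$, some distribution in the family has $\mathcal R_T(V)=\Omega(\varrho_\alpha)$.

*Proof.* Any pair with $2\le N\le v\le N+V$ and $N^{2-\alpha}v\le cT$ has $N\le\sqrt T$. It is therefore admissible for some distribution in the family, and Theorem 3.2 applies.

The choice $N=v=\lfloor(cT)^{1/(3-\alpha)}\rfloor$ gives the first term of $\varrho_\alpha$. The choice $N=\lfloor2(T/V)^{1/(2-\alpha)}\rfloor$ and $v=cV/4$ gives the second term, provided $N\le v$. If instead $N>v$, then $V=O(T^{1/(3-\alpha)})$, and the second term is at most a constant times the first. ∎

### D.1 Proof of Theorem 3.3

Let $f$ be the density and $n=d-1$. We use two standard properties of log-concave densities: $f(x)\le C_0e^{-c_0\|x\|}$ for some $C_0,c_0>0$, and $f$ is bounded away from zero on some ball.

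**Upper bound for $K=2$.** We verify the hypothesis of Lemma D.1 with $\alpha=1-2/d$.

The policies depend only on $x/\|x\|_\infty$. This point lies on one of the $2d$ facets of a cube, each a copy of $[-1,1]^n$. Its density at a point $y$ of a facet is $\int_0^\infty s^{d-1}f(sy)\,ds$, which is at most a constant $G$.

Suppose a member $\pi$ is alone with probability at least $\xi$. Then, for some facet and some arm, the set $F_\pi$ of points of that facet where $\pi$ alone picks that arm has volume at least $\xi/(4dG)$. Fix the facet and the arm, and let $N$ be the number of such members.

The sets $F_\pi$ are disjoint. Choose any point $y_\pi\in F_\pi$ for each member. The points $y_{\pi'}$ with $\pi'\ne\pi$ lie in the convex set where $\pi$ picks the other arm, while $y_\pi$ does not. So the chosen points are in convex position: none lies in the convex hull of the others. For $d=2$ this forces $N\le2$.

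For $d\ge3$ we use the theorem of Bárány (2001): $N$ independent uniform points in a convex body in $\mathbb R^n$, $n\ge2$, are in convex position with probability at most $(c_nN^{-2/(n-1)})^N$, where $c_n$ depends only on $n$. Uniform points in the facet fall one into each $F_\pi$ with probability at least $N!\,(\xi/(2^{n+2}dG))^N$. Since $N!\ge(N/e)^N$, we obtain $N\xi=O(N^{-2/(n-1)})$, that is,
$$N=O\big(\xi^{-(d-2)/d}\big).$$
Summing over the $4d$ choices of facet and arm verifies the hypothesis.

**Lower bound for $K=2$.** An invertible linear change of coordinates preserves the class. So we may assume that, on the event $X_d>0$, the vector $y=(X_1,\dots,X_{d-1})/X_d$ has density bounded away from zero on the unit ball of $\mathbb R^n$. Here subscripts denote coordinates.

For an integer $I\le T$, let $\delta=1/(2I)$ and $s_i=1/2+i\delta$. Take a $4\sqrt\delta$-separated set of $\Omega(\delta^{-(n-1)/2})$ unit vectors. For each vector $\omega$ in this set and each $i\in[I]$, include the linear classifier that picks arm $2$ exactly when $\langle\omega,y\rangle>s_{i-1}$. Let it retire at time $i\lfloor T/I\rfloor$.

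Consider this member in the $i$-th block of $\lfloor T/I\rfloor$ rounds, and a context in the cap
$$\{y:\ \|y\|\le s_i,\ \langle\omega,y\rangle>s_{i-1}\}.$$
It is alone there, for three reasons:

- Members with a smaller index have retired.
- Members with a larger index pick arm $1$, since $\|y\|\le s_i$.
- Points of the cap satisfy $\big\|y/\|y\|-\omega\big\|^2<2\delta/s_i\le4\delta$. By separation, no other member with index $i$ picks arm $2$.

The cap has volume $\Omega(\delta^{(n+1)/2})$. The committee therefore has $\Omega(I^{d/2})$ members, each with score $\Omega(TI^{-1-d/2})$. Taking $I$ of order $N^{2/d}$ verifies the hypothesis of Lemma D.2 with $\alpha=1-2/d$, for the single distribution $\mathcal D$.

**The case $K\ge3$.** The upper bound follows from Lemma 2.2(a).

The polar angle of the first two coordinates has a continuous distribution. For $N\ge2$, a half-plane of probability at least $1/2$ can therefore be divided into $N$ disjoint open sectors, each of probability at least $1/(2N)$. Each sector has the form $\{x:\langle x,u\rangle>0,\ \langle x,u'\rangle>0\}$.

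The classifier with $\theta_1=u$, $\theta_2=\dots=\theta_{K-1}=u'$ and $\theta_K=0$ picks arm $K$ exactly on this sector. These $N$ classifiers, serving throughout, have scores at least $T/(2N)$. Lemma D.2 applies with $\alpha=1$. ∎

### D.2 Proof of Theorem 3.4

**Finite classes.** Here $\Psi(V)^2\le|\Pi|(|\Pi|+V)$. For the lower bound, take a point mass at a context where two policies differ, and apply Theorem 3.2 to the pair $(2,\min\{T,V+2\})$.

**Infinite classes with $\mathfrak s<\infty$.** Lemma D.1 applies with $A=\mathfrak s$ and $\alpha=0$.

For the lower bound, start from $\Pi_1=\Pi$. Given an infinite class $\Pi_j$, choose a context $x_j$ at which it is not unanimous. Choose an arm that infinitely many of its policies pick at $x_j$, and let $\Pi_{j+1}$ consist of those policies. Pick $\pi_j\in\Pi_j\setminus\Pi_{j+1}$. Then $\pi_j(x_j)\ne\pi_i(x_j)$ for all $i>j$.

Let the context be $x_j$ with $j$ uniform on $[N]$, and let $\pi_j$ retire at time $j\lfloor T/N\rfloor$. In the $j$-th block of rounds, $\pi_j$ is alone at $x_j$, so its score is at least $T/(2N^2)$. Lemma D.2 applies with $\alpha=0$.

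**Classes with $\mathfrak s=\infty$.** The upper bound follows from Lemma 2.2(a). For each $N$ there are $N$ policies, each alone at some context. Draw one of these $N$ contexts uniformly, and let every member serve throughout. All scores are at least $T/N$, so Lemma D.2 applies with $\alpha=1$. ∎
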